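# The Price of a Sampling Budget in Posterior Sampling Algorithms for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms TS-MA and TS-TD of Hu et al. (2024) draw at most $\phi$ Gaussian posterior samples for an arm between two of its pulls. Their $O(\ln T)$ regret guarantee needs $\phi=\widetilde\Theta(\sqrt T)$, where $T$ is the horizon. We ask how small this budget can be and what it costs. When $\phi/\ln T\to\infty$, the best choice of posterior variance gives both algorithms regret
$$(1+o(1))\,\frac{\ln\phi}{\ln(\phi/\ln T)}\sum_{i:\Delta_i>0}\frac{\ln T}{2\Delta_i}.$$
If TS-MA keeps a sample of suitable rank instead of the largest one, $(1+\varepsilon)\log_2T$ samples give logarithmic regret, while $(1-\varepsilon)\log_2T$ samples force polynomial regret. We also find the order of the worst-case regret of both algorithms. Finally, we give an anytime version of TS-TD with budget $t^\gamma$ and $O(\sqrt{KT\ln K})$ regret on $K$ arms. This refutes a conjecture of Hu et al. for polynomial budgets, while its worst-case part holds for smaller budgets.

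## 1 Introduction

In a stochastic bandit problem, a learner repeatedly pulls one of $K$ arms with unknown reward distributions and sees only the reward of the pulled arm. Thompson Sampling explores by drawing a posterior sample for every arm in every round. Most of these $KT$ samples come from posteriors that have not changed since the previous round.

Hu et al. (2024) limit this repetition with a budget of $\phi$ samples per posterior. Thompson Sampling with Model Aggregation (TS-MA) draws them at once and keeps the largest. Thompson Sampling with Timestamp Duelling (TS-TD) draws one per round and falls back on the largest when the budget runs out. A parameter $\alpha\in[0,1]$ moves their guarantees from budget $\widetilde O(\sqrt T)$ with regret $O(\ln T)$ to budget $O(\ln T)$ with regret $O(\ln^2T)$.

These guarantees are upper bounds along one curve of parameters, so they do not show that a small budget has to cost anything. We ask: *for a given budget, what is the least regret these algorithms can achieve, and is the largest sample the right one to keep?*

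**Overview of Contribution 1.** We identify a critical variance below which the regret is polynomial, and we compute the regret above it, including the constant (Theorem 1). This gives the optimal curve of regret against budget (Corollary 2). A budget of $\ln^\beta T$ with $\beta>1$ costs only a factor $\beta/(\beta-1)$. One consequence is that $\alpha=1$ asymptotically beats every $\alpha\in(0,1)$ in both regret and budget.

**Overview of Contribution 2.** The worst-case regret separates the two algorithms (Theorem 4). For $\phi\ge\ln^2T$ and $K\le\sqrt T$, its optimal order is $\sqrt{KT\ln T}$ for TS-MA, and
$$\sqrt{KT\ln K\cdot\frac{\ln T}{\ln\max\{K,\phi\}}}$$
for TS-TD. With a polynomial budget, TS-TD can also be made anytime (Theorem 6).

**Overview of Contribution 3.** The factor $\ln\phi/\ln(\phi/\ln T)$ comes from keeping the maximum, and a lower-ranked sample removes it. Among all fixed weightings of the ordered samples, the threshold for logarithmic regret is exactly $\log_2T$ samples (Theorem 5).

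## 2 Learning Problem

There are $K\ge2$ arms. Arm $i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Arm 1 is optimal, and $\Delta_i=\mu_1-\mu_i$. Let $i_t$ be the arm pulled in round $t$, and let $n_i(t)$ count the pulls of arm $i$ through round $t$. The regret is
$$\mathcal R(T)=\sum_i\Delta_i\,\mathbb E[n_i(T)].$$
The worst-case regret $\mathcal W(T)$ is its supremum over all $K$-armed instances. In problem-dependent statements, the instance is fixed and $T\to\infty$. Sums of $1/\Delta_i$ range over the sub-optimal arms.

## 3 Related Work

**Deterministic exploration.** UCB1 (Auer et al., 2002) adds a bonus to each empirical mean, and Bayes-UCB (Kaufmann et al., 2012) uses a posterior quantile. Our rank rule is a Monte Carlo form of the latter idea. Consider bounds of the form $C\sum_i\ln T/\Delta_i$ that hold for all $[0,1]$ rewards. The lower bound of Lai and Robbins (1985), applied to Bernoulli means near $1/2$, shows that $C\ge1/2$.

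**Randomized exploration.** Vanilla Thompson Sampling with Gaussian priors has worst-case regret $\Theta(\sqrt{KT\ln K})$ (Agrawal and Goyal, 2017). We use their geometric-trials argument in Lemma 12. Yan and Zhong (2026) find the pull counts of Thompson Sampling with diverging variance inflation and no budget. The $\epsilon$-TS algorithm of Jin et al. (2023) saves samples by skipping draws at random, but each arm still uses a number of samples linear in $T$.

Taking the maximum of several samples is an established source of optimism (Agrawal and Jia, 2017). Bad early rewards of the optimal arm are a familiar source of large regret (see Fan and Glynn, 2021), and our polynomial lower bounds use such events.

The closest works are Hu et al. (2024) and its private variant (Hu et al., 2025). Both use budget $\widetilde\Theta(T^{(1-\alpha)/2})$ for regret $O(\ln^{1+\alpha}T)$, and neither proves a lower bound. Gore and Kalyanakrishnan (2026) rule out polylogarithmic regret for indices that are frozen between pulls and use neither the clock nor the horizon. Their result does not cover our algorithms, each of which uses one of the two.

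## 4 Algorithms

Let $\Phi$ be the standard normal distribution function, and let $Q=1-\Phi$. Let $\hat\mu_{i,s}$ be the mean of the first $s$ rewards of arm $i$. *Epoch $s$* of arm $i$ consists of the rounds $t>K$ with $n_i(t-1)=s$.

Given a variance parameter $v>0$ and independent standard normals $Z^h_{i,s}$, the samples of this epoch and their maxima are
$$\theta^h_{i,s}=\hat\mu_{i,s}+\sqrt{v/s}\,Z^h_{i,s},\qquad M_{i,s}=\max_{h\le\phi}Z^h_{i,s},\qquad \psi_{i,s}=\max_{h\le\phi}\theta^h_{i,s}.$$

### 4.1 TS-MA and TS-TD

> **Algorithm 1 (Hu et al., 2024, with free parameters $\phi,v$).** Pull each arm once. In each later round $t$, pull an arm with the largest index $\theta_i(t)$. If $t$ is the $h$-th round of epoch $s$ of arm $i$, the index is as follows.
> - **TS-MA:** $\theta_i(t)=\psi_{i,s}$.
> - **TS-TD:** $\theta_i(t)=\theta^h_{i,s}$ if $h\le\phi$, and $\theta_i(t)=\max\{\psi_{i,s},0\}$ otherwise.

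We call the index *fresh* in the case $h\le\phi$ of TS-TD, and *stored* in all other cases. Up to rounding, the original parameters are $v=\ln^\alpha T$ and $\phi=4\sqrt{2e\pi}\,T^{(1-\alpha)/2}\ln^{(3-\alpha)/2}T$.

We consider budgets satisfying
$$(1+\varepsilon)\log_2T\le\phi\le T,\tag{1}$$
and define the *critical variance*
$$v_*=a\!\left(\frac{\phi}{\ln T}\right)\ln T,\qquad\text{where}\quad a(c)=\sup_{z>0}\frac{1+c\ln\Phi(z)}{2z^2}.$$
The function $a$ is finite for $c>1/\ln2$, and $a(c)\sim1/(4\ln c)$ as $c\to\infty$ (Lemma 10).

**Theorem 1.** *Fix $\varepsilon,\eta\in(0,1)$ and $K$. Let $\phi$ and $v$ depend on $T$, with $\phi$ satisfying (1).*

*(a) If $(1+\eta)v_*\le v\le\ln^3T$, then on every instance both algorithms have*
$$\mathcal R(T)=(1+o(1))\sum_i\frac{2v\ln\phi}{\Delta_i}.$$

*(b) There are a fixed instance and $c>0$ such that TS-MA has $\mathcal R(T)\ge T^c$ at every large $T$ with $v\le(1-\eta)v_*$. The same holds for TS-TD if $\phi/\ln T\to\infty$. Without this assumption, it holds for TS-TD with $1-\eta$ replaced by a constant $\kappa(\varepsilon)>0$.*

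*(c) If $\inf_Tv>0$, then on every instance both algorithms have*
$$\mathcal R(T)\ge(1-o(1))\sum_i\frac{2\min\{v,\ln^3T\}\ln\phi}{\Delta_i}.$$

Call a choice $v=v(T)$ *consistent* if it gives $\mathcal R(T)\le T^{o(1)}$ on every instance.

**Corollary 2.** *Assume (1), and let $\Lambda=2v_*\ln\phi$. Every consistent choice of $v$ gives*
$$\mathcal R(T)\ge(1-o(1))\,\Lambda\sum_i1/\Delta_i$$
*for TS-MA, and also for TS-TD if $\phi/\ln T\to\infty$. For TS-TD in general, this holds up to the factor $\kappa(\varepsilon)$. For both algorithms, $v=(1+\eta)v_*$ gives regret $(1+\eta+o(1))\Lambda\sum_i1/\Delta_i$.*

| Budget $\phi$ | Asymptotic value of $\Lambda$ |
|---|---|
| $c\ln T$, with $c>1/\ln2$ | $2a(c)\ln T\,\ln\ln T$ |
| any budget with $\phi/\ln T\to\infty$ | $\dfrac{\ln\phi}{\ln(\phi/\ln T)}\cdot\dfrac{\ln T}2$ |
| $\ln^\beta T$, with $\beta>1$ | $\dfrac{\beta}{\beta-1}\cdot\dfrac{\ln T}2$ |
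| any budget with $\ln\phi/\ln\ln T\to\infty$ | $\dfrac{\ln T}2$ |

Within the range (1), either algorithm can therefore attain $O(\ln T)$ regret if and only if $\phi\ge(\ln T)^{1+\Omega(1)}$.

**Comparison with the bounds of Hu et al. (2024).** Their parameters satisfy Theorem 1(a). For $\alpha<1$, this follows from $v_*\to1/(2-2\alpha)$. For $\alpha=1$, we have $\phi\ge16\ln T$, and $a(16)\le1/2$ because $1+16\ln\Phi(1)<0$. Hence both original algorithms have
$$\mathcal R(T)\sim\sum_i\frac1{\Delta_i}\times\begin{cases}(1-\alpha)\ln^{1+\alpha}T,&0\le\alpha<1,\\ 2\ln T\,\ln\ln T,&\alpha=1.\end{cases}$$
Their upper bound has the right order for $\alpha<1$ and is loose at $\alpha=1$. With a retuned variance, a budget of $\ln^3T$ gives asymptotically smaller regret than their $\alpha=0$ algorithms.

The role of $v_*$ is explained by the next lemma. For $0<L<\phi\ln2$, put $V(L)=L\,a(\phi/L)$, so that $v_*=V(\ln T)$. By the definition of $a$,
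$$v\ge V(L)\iff e^{-2vz^2}\,\Phi(z)^\phi\le e^{-L}\ \text{ for all }z>0.\tag{2}$$

**Lemma 3.** *If $0<L<\phi\ln2$ and $v\ge V(L)$, then for every $\delta>0$,*
$$\mathbb P\{\exists s\ge1:\ \psi_{1,s}\le\mu_1-\delta\}\le\frac{L+3+8v}{\delta^2}\,e^{-L}.$$

**Discussion of Lemma 3.** The optimal arm receives a low stored index when all its normals are below $z$ and its empirical mean is low by $z\sqrt{v/s}$. The product in (2) bounds the probability of this joint event, which must be at most about $1/T$.

For $\phi\gg\ln T$, the decisive value is $z\approx\sqrt{2\ln(\phi/\ln T)}$, which lies in the lower tail of the maximum. Sub-optimal arms, however, are explored according to the typical value $\sqrt{2\ln\phi}$ of the maximum. The price of the budget is the squared ratio of these two values.

We next turn to the worst case.

**Theorem 4.** *Let $\ln^2T\le\phi\le T$ and $2\le K\le\sqrt T$. Put $m=\phi$ for TS-MA and $m=\min\{K,\phi\}$ for TS-TD. The following hold for large $T$, uniformly in $K,\phi,v$.*

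*(a) For every $v>0$, $\mathcal W(T)\ge c\min\{T,\sqrt{vKT\ln m}\}$ with a universal $c>0$. For fixed $\eta\in(0,1)$ and $v\ge(1+\eta)v_*$, $\mathcal W(T)\le C_\eta\sqrt{vKT\ln m}$.*

*(b) Up to universal constant factors,*
$$\inf_{v>0}\mathcal W(T)\asymp\begin{cases}\sqrt{KT\ln T}&\text{for TS-MA},\\[3pt] \sqrt{KT\ln K\cdot\ln T/\ln\max\{K,\phi\}}&\text{for TS-TD}.\end{cases}$$

In particular, the original TS-TD with $\alpha=0$ has worst-case regret $\Theta(\sqrt{KT\ln K})$. The bound previously known for it was $O(\sqrt{KT\ln T})$.

### 4.2 TS-MA with rank aggregation

A lower order statistic has a thinner lower tail than the maximum, which suggests the following change.

> **Algorithm 2 (rank aggregation).** Run TS-MA with the $r$-th largest of the $\phi$ samples as the index.

**Theorem 5.** *Fix $\varepsilon,\eta\in(0,1)$ and $K$.*

*(a) If $\phi=\lceil(1+\varepsilon)\log_2T\rceil$, there are $r$ and $v$, depending only on $\varepsilon$ and $T$, for which every instance has $\mathcal R(T)\le(C_\varepsilon+o(1))\sum_i\ln T/\Delta_i$.*

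*(b) If $\phi/\ln T\to\infty$ and $\phi\le T$, then $r=\lceil\ln T\rceil$ and $v=\frac{(1+\eta)\ln T}{4\ln(\phi/\ln T)}$ give $\mathcal R(T)\le(1+\eta+o(1))\sum_i\ln T/(2\Delta_i)$ on every instance.*

*(c) Let $1\le\phi\le(1-\varepsilon)\log_2T$, and let the index be any convex combination of the ordered samples. The weights and $v>0$ may depend on $T$. Let arm 1 be Bernoulli$(1/2)$, and let all other arms have constant reward $1/4$. Then $\mathcal R(T)\ge T^{c}$ for large $T$, where $c=c(\varepsilon)>0$.*

**Comparison with TS-MA.** The budget known to suffice for $O(\ln T)$ regret drops from $\widetilde\Theta(\sqrt T)$ to $(1+\varepsilon)\log_2T$. Part (c) shows that no choice of weights or variance can reduce even the leading constant of this budget.

### 4.3 Anytime TS-TD

> **Algorithm 3 (anytime TS-TD).** Fix $\gamma\in(0,1]$ and $\eta\in(0,1)$, and set $v=(1+\eta)/(4\gamma)$. Pull each arm once. In round $t$, an arm draws a fresh index if it has drawn fewer than $\phi(t)=\lceil t^\gamma\rceil$ samples in its current epoch. Otherwise, its index is the maximum of $0$ and the samples of that epoch. Pull an arm with the largest index.

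**Theorem 6.** *Algorithm 3 has $\mathcal R(T)\le(1+\eta+o(1))\sum_i\ln T/(2\Delta_i)$ on every instance. For all $T\ge K$, it has $\mathcal W(T)\le C_{\gamma,\eta}\sqrt{KT\ln K}$, and it draws at most $C_{\gamma,\eta}T^\gamma\ln T/\Delta_i^2$ samples in expectation for a sub-optimal arm $i$.*

## 5 Discussion and future work

Hu et al. (2024) conjectured that their savings in samples are paid for by losing the anytime property and weakening the worst-case regret. Theorem 6 shows that neither loss is necessary at any polynomial budget. Theorem 4 shows that the worst-case loss is real for TS-MA, and for TS-TD at subpolynomial budgets, when $K=T^{o(1)}$.

Our lower bounds concern the stated algorithms with posterior variance $v/s$. Some such restriction is needed, since UCB draws no samples at all. We leave three questions open:

- the exact constant for TS-TD when $\phi=\Theta(\ln T)$;
- the behavior of TS-TD below $\log_2T$, where other arms' fresh samples can release a trapped optimal arm;
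- the effect of letting $v$ depend on the number of pulls.

---

# Supplementary Material

Appendix A collects standard facts. Appendix B proves Lemma 3, Theorem 1 and Corollary 2. Appendices C, D and E prove Theorems 4, 5 and 6.

## A Useful Facts

**Fact 7 (bounded variables).** For $x\ge0$, each of $\pm\sqrt s\,(\hat\mu_{i,s}-\mu_i)$ is at least $x$ with probability at most $e^{-2x^2}$. For $f\le p$,
$$\mathbb P\{\mathrm{Bin}(n,p)\le fn\}\le e^{-n\,\mathrm{KL}(f,p)}\le e^{-n(p-f)^2/(2p)}.$$
For integers $0\le k\le n$ and $u=1/2-k/n$,
$$\mathbb P\{\mathrm{Bin}(n,1/2)=k\}\ge\frac{e^{-n\,\mathrm{KL}(k/n,1/2)}}{n+1}\ge\frac{e^{-n(2u^2+4u^4)}}{n+1}.$$

**Fact 8 (Gaussian tails).** For $x>0$, we have $Q(x)\le\min\{1/2,1/x\}\,e^{-x^2/2}$ and $Q(x)\le-\ln\Phi(x)\le2Q(x)$. For each $\lambda>1/2$, there is $c_\lambda>0$ with $Q(x)\ge c_\lambda e^{-\lambda x^2}$.

**Fact 9.** For any random variable $A$ and any $x>0$, we have $\sum_{s\ge1}\mathbb P\{A>x\sqrt s\}\le\mathbb E[A_+^2]/x^2$. If $A$ is the $r$-th largest of $\phi$ independent standard normals, then $\mathbb E[A_+^2]\le2\ln(\phi/r)+1$.

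*Proof.* For the first claim, count the integers $1\le s<A_+^2/x^2$. For the second, Markov's inequality gives $\mathbb P\{A>\sqrt u\}\le\min\{1,\frac\phi{2r}e^{-u/2}\}$. Integrate over $u>0$. ∎

## B Proofs for Theorem 1

### B.1 Proof of Lemma 3

Fix $s$, and put $b=\delta\sqrt s$, $D=\sqrt s(\mu_1-\hat\mu_{1,s})$ and $M=M_{1,s}$. The variables $D$ and $M$ are independent, and
$$\{\psi_{1,s}\le\mu_1-\delta\}=\{D\ge\sqrt vM+b\}.$$

**When $M>0$,** the conditional probability of this event given $M$ is at most $e^{-2b^2}e^{-2vM^2}$. The variable $U=\Phi(M)^\phi$ is uniform on $[0,1]$, and (2) gives $e^{-2vM^2}\le\min\{1,e^{-L}/U\}$. This case therefore contributes at most $e^{-2b^2}(1+L)e^{-L}$.

**When $M\le0$,** the event requires $D\ge b/2$ or $M\le-b/(2\sqrt v)$. Since $2^{-\phi}\le e^{-L}$, this case contributes at most
$$2^{-\phi}e^{-b^2/2}+\big(\tfrac12e^{-b^2/(8v)}\big)^\phi\le e^{-L}\big(e^{-b^2/2}+e^{-b^2/(8v)}\big).$$

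Summing over $s$ and using $\sum_{s\ge1}e^{-xs}\le1/x$ proves the lemma. ∎

### B.2 Four auxiliary lemmas

**Lemma 10.** *On $(1/\ln2,\infty)$, the function $a$ is positive, finite, non-increasing and continuous, and $4a(c)\ln c\to1$. Under (1),*
$$1/4-o(1)\le v_*\le C_\varepsilon\ln T.$$
*Moreover, there is $\rho=\rho(\varepsilon,\eta)\in(0,\varepsilon)$ such that*
$$V((1+\rho)\ln T)\le(1+\eta)v_*,\qquad V((1-\rho)\ln T)>(1-\eta)v_*.$$

*Proof.* The numerator $1+c\ln\Phi(z)$ is negative near $z=0$, is at most 1, and tends to 1 as $z\to\infty$. Thus $0<a(c)<\infty$. As a supremum of non-increasing affine functions, $a$ is non-increasing and convex, hence continuous.

At $z=\sqrt{2\ln c}$, the numerator tends to 1 as $c\to\infty$, by Fact 8. On the other hand, the numerator is positive only if $cQ(z)<1$, which forces $z^2\ge(2-o(1))\ln c$. This proves the limit, and monotonicity then gives the bounds on $v_*$.

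Continuity and the limit show that $x\mapsto\ln a(e^x)$ is uniformly continuous on $\{e^x\ge(1+\varepsilon/2)/\ln2\}$. The last claim follows. ∎

Call a round $t\in(K,T]$ *low at level $y$* if all indices are at most $y$, and let $B(y)$ count these rounds. Let $H_j(y)$ count the rounds in $(K,T]$ in which arm $j$ is pulled with index above $y$. Then
$$n_i(T)\le1+H_i(y)+B(y).\tag{3}$$

**Lemma 11 (over-estimation).** *Let $\delta,d>0$ and $y\ge\mu_j+\delta+d$. Both algorithms satisfy*
$$\mathbb E[H_j(y)]\le\frac1{2\delta^2}+\frac{v(2\ln\phi+1)}{d^2}.\tag{4}$$
*For every real $n\ge0$, TS-TD also satisfies*
$$\mathbb E[H_j(y)]\le\frac1{2\delta^2}+n+T\,Q\big(d\sqrt{n/v}\big).\tag{5}$$
*If arm $j$ has constant rewards, one may take $\delta=0$ and omit the first terms.*

*Proof.* An epoch contains at most one pull of its arm. Since $y>0$, a counted pull uses a sample above $y$ from that epoch. Epochs with $\hat\mu_{j,s}>\mu_j+\delta$ contribute at most $\sum_se^{-2s\delta^2}\le1/(2\delta^2)$ in expectation. In any other epoch, the sample must have $Z^h_{j,s}>d\sqrt{s/v}$. Fact 9 then gives (4).

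For (5), the epochs $s\le n$ contribute at most $n$. The remaining pulls use distinct samples whose normals exceed $d\sqrt{n/v}$. TS-TD draws at most one new normal for arm $j$ per round, so the expected number of such samples is at most $TQ(d\sqrt{n/v})$. ∎

**Lemma 12 (under-estimation).** *Assume (1) and $v\ge(1+\eta)v_*$. For $T\ge T_0(\varepsilon,\eta)$, on every instance and for every $\delta>0$, both algorithms satisfy $\mathbb E[B(\mu_1-\delta)]\le C_\eta v/\delta^2$.*

*Proof.* Put $y=\mu_1-\delta$. By Lemma 10, $v\ge v_0:=(1+\eta/2)/4$ for large $T$.

*Rounds where arm 1 has a stored index.* Such a round is low only on the event of Lemma 3. By Lemma 10, we may take $L=(1+\rho)\ln T$ there. These rounds contribute at most $T^{-\rho}(L+3+8v)/\delta^2$, which is at most $v/\delta^2$ for large $T$.

*Rounds where arm 1 has a fresh index.* Condition on all reward sequences, and in each round reveal the other arms' indices first. Define $D$ and $b$ for epoch $s$ as in B.1. Whenever the other indices are all at most $y$, the fresh sample exceeds $y$ with conditional probability $p=Q((D-b)/\sqrt v)$. If it does, arm 1 is pulled and the epoch ends. So epoch $s$ contributes at most $\mathbb E[(1-p)/p]$ low rounds of this kind.

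If $D\le b/2$, Fact 8 gives $(1-p)/p\le e^{-b^2/(8v)}$. If $D>b/2$, then $1/p\le1/Q(D/\sqrt{v_0})\le Ce^{\lambda D^2}$ for a fixed $\lambda\in(1/(2v_0),2)$. By Fact 7, $D_+^2$ is stochastically dominated by an exponential variable of rate 2. Hence
$$\mathbb E\Big[\frac{1-p}p\Big]\le e^{-s\delta^2/(8v)}+\frac{2C}{2-\lambda}\,e^{-(2-\lambda)s\delta^2/4}.$$
Summing over $s$ completes the proof. ∎

**Lemma 13 (trapping the optimal arm).** *Suppose arm 2 has constant reward $y+\delta$, where $y,\delta>0$. For all $\phi,v$ and every integer $n\ge1$,*
$$\mathbb P\{n_1(T)\le n\}\ge\omega\,\mathbb P\{\psi_{1,n}\le y\}.$$
*For both algorithms one may take $\omega=e^{-2v/\delta^2}$. For TS-MA one may also take $\omega=1-T2^{-\phi}$.*

*Proof.* If $\psi_{1,n}\le y$ and $B(y)=0$, then arm 1 is not pulled in epoch $n$. Condition on the rewards and normals of all arms other than arm 2. It suffices to show that $B(y)=0$ with conditional probability at least $\omega$.

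For TS-MA, $B(y)=0$ whenever $M_{2,s}>0$ for all $s\le T$. This gives the second value of $\omega$.

A sample of epoch $s$ of arm 2 exceeds $y$ with probability $p_s=\Phi(\delta\sqrt{s/v})$. By Facts 8 and 9,
$$\prod_sp_s\ge\exp\Big(-2\sum_sQ\big(\delta\sqrt{s/v}\big)\Big)\ge e^{-v/\delta^2}.$$
Let $E$ be the event that $\theta^1_{2,s}>y$ for every $s$. It has probability $\prod_sp_s$. On $E$, every stored index of arm 2 exceeds $y$, which settles TS-MA.

For TS-TD, condition also on $E$. This leaves the law of the samples with $h\ge2$ unchanged. Call a round *critical* if all indices other than that of arm 2 are at most $y$. Consider the first critical round, if any, of epoch $s$ of arm 2. Given the past and the other indices, $\theta_2(t)>y$ with probability at least $p_s$. When this happens, arm 2 is pulled, so the epoch has no further critical round. Thus $\mathbb P\{B(y)=0\mid E\}\ge\prod_sp_s$, and the claim follows. ∎

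### B.3 Proof of Theorem 1

**Upper bound in (a).** Fix a sub-optimal arm $i$ and $0<\delta<\Delta_i/2$. Combining (3), (4) and Lemma 12 at $y=\mu_1-\delta$ gives
$$\mathbb E[n_i(T)]\le1+\frac{v(2\ln\phi+1)}{(\Delta_i-2\delta)^2}+\frac{C_\eta v}{\delta^2}.\tag{6}$$
Divide by $v\ln\phi$, let $T\to\infty$, and then let $\delta\to0$. The matching lower bound is part (c).

**Proof of (c).** Fix a sub-optimal arm $i$ and $\delta\in(0,1)$. Put
$$v'=\min\{v,\ln^3T\},\qquad\lambda=\sqrt{v/v'},\qquad y=\mu_1+\lambda\delta,$$
$$z=\sqrt{2(1-\delta)\ln\phi},\qquad n=\frac{v'z^2}{(\Delta_i+2\delta)^2}.$$
Then $n\to\infty$ and $n=O(\ln^4T)$. Let $G$ be the event that, for all $s\le n$, we have $M_{i,s}>z$ and
$$\hat\mu_{i,s}\ge\mu_i-\delta\sqrt{n/s}.\tag{7}$$
Since $\phi Q(z)=\phi^{\delta-o(1)}$ and $\phi\ge\ln T$,
$$\mathbb P(G^c)\le ne^{-\phi Q(z)}+ne^{-2\delta^2n}\to0.$$
If $s\le n$ and (7) holds, any sample of epoch $s$ whose normal exceeds $z$ is larger than
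$$\mu_i+\big(\lambda(\Delta_i+2\delta)-\delta\big)\sqrt{n/s}\ \ge\ \mu_i+\lambda(\Delta_i+\delta)\ \ge\ y.$$

Call a round *promising* if arm $i$ is in an epoch $s\le n$ satisfying (7), and its index is either fresh, or stored with $M_{i,s}>z$. This is determined before the fresh samples of the round are drawn. In a promising round, $\theta_i(t)>y$ with conditional probability at least $Q(z)$, and then some arm is pulled with index above $y$.

On $G\cap\{n_i(T)\le n\}$, all $T-K$ rounds are promising. Therefore
$$(T-K)\,Q(z)\,\mathbb P\big(G\cap\{n_i(T)\le n\}\big)\le\sum_j\mathbb E[H_j(y)]\le K\,\frac{2+4v'(2\ln\phi+1)}{\delta^2},$$
where the last step is (4) with both margins equal to $\lambda\delta/2$. The right side is $O(\ln^4T)$, while $Q(z)\ge T^{-1+\delta/2}$ for large $T$. Hence $\mathbb P\{n_i(T)\le n\}\to0$, and $\mathbb E[n_i(T)]\ge(1-o(1))n$. Now let $\delta\to0$.

**Proof of (b).** Let $v\le(1-\eta)v_*$. By Lemma 10 and (2), there is $z>0$ such that, with $x=z\sqrt v$,
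$$e^{-2x^2}\Phi(z)^\phi>T^{-1+\rho}.\tag{8}$$
In particular, $x^2\le\frac12\ln T$.

Let $\delta=(\rho/200)^2$. Let arm 1 be Bernoulli$(1/2)$, and give all other arms constant reward $1/2-\delta$. Put
$$y=\tfrac12-2\delta,\qquad n=\lceil\ln T/\delta\rceil,\qquad k=\lfloor ny-x\sqrt n\rfloor,\qquad u=\tfrac12-\tfrac kn.$$
For large $T$, we have $0\le u\le x/\sqrt n+3\delta\le2\sqrt\delta$ and $n\le2\ln T/\delta$. It follows that
$$n(2u^2+4u^4)\le2x^2+(12\sqrt\delta+164\,\delta)\ln T\le2x^2+\tfrac\rho4\ln T.$$

If $\hat\mu_{1,n}=k/n$ and $M_{1,n}\le z$, then $\psi_{1,n}\le y$. By Fact 7 and (8), this has probability at least $T^{-1+3\rho/4}/(n+1)$. Lemma 13 now gives
$$\mathcal R(T)\ge\delta(T-n)\,\omega\,\frac{T^{-1+3\rho/4}}{n+1}.$$
For large $T$, this is at least $T^{\rho/4}$ whenever $\omega\ge T^{-\rho/4}$.

For TS-MA, we may take $\omega=1-T2^{-\phi}\ge1-T^{-\varepsilon}$. For TS-TD, it suffices that $v\le\rho\delta^2\ln T/8$. This holds eventually if $\phi/\ln T\to\infty$, since then $v_*=o(\ln T)$. In general, take $\eta=1/2$. Since $v_*\le C_\varepsilon\ln T$, the condition holds whenever $v\le\kappa v_*$ for a small enough $\kappa(\varepsilon)\le1/2$. ∎

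**Proof of Corollary 2.** By part (b), a consistent choice eventually has $v>(1-\eta)v_*$ for each $\eta$, or $v>\kappa v_*$ in the remaining TS-TD case. Since $1/4-o(1)\le v_*\le\ln^3T$ for large $T$, part (c) gives the lower bounds. Part (a) gives the upper bound. ∎

## C Proofs for Theorem 4

For large $T$, the assumptions imply (1) with $\varepsilon=1/2$.

**Upper bound in (a).** Taking $\delta=\Delta_i/3$ in (6) gives $\mathbb E[n_i(T)]\le1+C_\eta v\ln\phi/\Delta_i^2$. Splitting the arms at the gap $\sqrt{vK\ln\phi/T}$ gives $\mathcal W(T)\le C_\eta\sqrt{vKT\ln\phi}$ for both algorithms.

For TS-TD, put $w_i=T\Delta_i^2/v$. Apply (5) with $\delta=d=\Delta_i/3$ and $n=18v\ln(e+w_i)/\Delta_i^2$. The last term of (5) is then at most $T/w_i=v/\Delta_i^2$. Together with (3) and Lemma 12, this gives
$$\Delta_i\,\mathbb E[n_i(T)]\le1+C_\eta\sqrt{vT}\,\frac{\ln(e+w_i)}{\sqrt{w_i}}.$$
The last fraction decreases in $w_i$. So each arm with $w_i>K\ln K$ costs at most $1+C_\eta\sqrt{vT\ln K/K}$. The other arms together cost at most $\sqrt{vKT\ln K}$. Hence $\mathcal W(T)\le C_\eta\sqrt{vKT\ln K}$.

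**Lower bound in (a).** Put $z=\sqrt{(\ln m)/2}>1/2$. By Fact 8, $Q(z)\ge c\,m^{-1/3}$, so $\phi Q(z)\ge c\,\phi^{2/3}\ge3\ln T$ for large $T$. Thus the event
$$G=\{M_{j,s}>z\text{ for all }j\text{ and all }s\le T\}$$
has probability at least $1-1/T$.

Let $\xi>0$ be a small universal constant, chosen below. Put $n=\xi T/K$ and $y=z\sqrt{v/n}$. Give arm 1 constant reward $\Delta=\min\{1,y/2\}$, and give all other arms reward 0. Let $S=T-n_1(T)$, so that $\mathcal R(T)=\Delta\,\mathbb E[S]$.

Call a round *promising* if at least $(K-1)/2$ sub-optimal arms $j$ are in an epoch $s\le n$ and have an index that is either fresh, or stored with $M_{j,s}>z$. For such an arm, a normal above $z$ gives a sample above $y$. So in a promising round, some index exceeds $y$ with conditional probability at least a universal $p>0$. For TS-MA this probability is 1. For TS-TD it is at least $1-e^{-Q(z)(K-1)/2}$, which is bounded below because $m\le K$.

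If $S\le\xi T/4$, then at most $K/4\le(K-1)/2$ sub-optimal arms receive more than $n$ pulls. Hence all rounds after round $K$ are promising on $G\cap\{S\le\xi T/4\}$, and
$$\mathbb E[H_1(y)]+\mathbb E[S]\ge p\,(T-K)\big(\mathbb P\{S\le\xi T/4\}-1/T\big).\tag{9}$$

Now apply Lemma 11 to arm 1 with $d=y/2$. For TS-MA, (4) gives
$$\mathbb E[H_1(y)]\le4n(2\ln\phi+1)/z^2\le12\,\xi T.$$
For TS-TD, (5) with cutoff $\sqrt\xi\,T$ gives
$$\mathbb E[H_1(y)]\le T\big(\sqrt\xi+Q(\xi^{-1/4}/4)\big).$$
Choose $\xi$ so that both bounds are at most $pT/8$.

If $\mathbb P\{S>\xi T/4\}\ge1/2$, then $\mathbb E[S]\ge\xi T/8$. Otherwise, (9) gives $\mathbb E[S]\ge pT/4$ for large $T$. In both cases $\mathcal R(T)$ is at least a constant times $\Delta T$, which proves the claim.

**Proof of (b).** In this range, Lemma 10 gives $v_*\asymp\ln T/\ln\phi$. By (a), the choice $v=\frac32v_*$ attains the order $\sqrt{KT\ln T\cdot\ln m/\ln\phi}$, which equals the stated expression. Part (a) also shows that no $v>\ln T/(2048\ln\phi)$ does better by more than a constant factor.

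It remains to treat $v\le\ln T/(2048\ln\phi)$. Let arm 1 be Bernoulli$(1/2)$, and give the other arms constant reward $1/4$. Put $n=\lceil128v\ln\phi\rceil$. With probability at least $2^{-n-1}$, the first $n$ rewards of arm 1 are zero and $M_{1,n}\le\sqrt{2\ln\phi}$. On this event, $\psi_{1,n}\le1/8$. Lemma 13 with $y=\delta=1/8$ gives
$$\mathbb P\{n_1(T)\le n\}\ge\tfrac14e^{-256v\ln\phi}\ge\tfrac14T^{-1/8}.$$
Thus $\mathcal R(T)\ge T^{7/8}/32$, which exceeds $\sqrt{KT\ln T}$ for large $T$. ∎

## D Proofs for Theorem 5

**A common step for (a) and (b).** Let $A$ be the $r$-th largest of $\phi$ independent standard normals. Suppose that $v=O(\ln T)$, and that for a fixed $\rho>0$ and some $z>0$,
$$\mathbb P\{A\le z\}\le T^{-1-\rho},\qquad2vz^2\ge(1+\rho)\ln T.\tag{10}$$
Fix $0<\delta<\Delta_i/2$. In an epoch $s\le\ln^3T$, the index of arm 1 is at most $\mu_1$ with probability at most $2T^{-1-\rho}$, by (10) and Fact 7. In a later epoch, it is at most $\mu_1-\delta$ with probability at most
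$$e^{-s\delta^2/2}+\phi\,e^{-s\delta^2/(8v)}\le T^{-3}$$
for large $T$. A union bound over $s\le T$ gives $\mathbb E[B(\mu_1-\delta)]\to0$.

By Fact 9, the bound (4) holds with $\phi/r$ in place of $\phi$. Hence (3) gives
$$\mathbb E[n_i(T)]\le\frac{v\,(2\ln(\phi/r)+1)}{(\Delta_i-2\delta)^2}+O_\delta(1).\tag{11}$$
To verify (10), we use the identity $\mathbb P\{A\le z\}=\mathbb P\{\mathrm{Bin}(\phi,Q(z))\le r-1\}$.

**Proof of (a).** As $f,z\downarrow0$, we have $\mathrm{KL}(f,Q(z))\to\ln2$. So we can fix $f,z>0$ with $f<Q(z)$ and
$$\mathrm{KL}(f,Q(z))\ge\frac{1+\varepsilon/2}{1+\varepsilon}\ln2.$$
Take $r=\lceil f\phi\rceil$ and $v=\ln T/z^2$. Fact 7 gives (10) with $\rho=\varepsilon/2$. Since $\phi/r\le1/f$, the claim follows from (11).

**Proof of (b).** Define $z$ by $\phi Q(z)=10\ln T$, so that $z^2\sim2\ln(\phi/\ln T)$. Fact 7 gives $\mathbb P\{A\le z\}\le T^{-4}$. Also, $2vz^2\sim(1+\eta)\ln T$. Thus (10) holds with $\rho=\eta/2$. The numerator in (11) is $(1+\eta+o(1))\ln T/2$. Let $\delta\to0$.

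**Proof of (c).** We may assume $\varepsilon\le1/4$. The indices have the form $\hat\mu_{j,s}+\sqrt{v/s}\,A_{j,s}$, where the $A_{j,s}$ are i.i.d. copies of a variable $A$ lying between the minimum and the maximum of $\phi$ normals. The law of $A$ is continuous, because $A$ is the sum of the mean of these normals and a variable independent of that mean.

*When $v\le\sqrt T$.* Since $\mathbb P\{A\le0\}\ge2^{-\phi}\ge T^{-1+\varepsilon}$, there is $x\le0$ with $\mathbb P\{A\le x\}=T^{-1+\varepsilon}$. With probability $\frac12T^{-1+\varepsilon}$, the first reward of arm 1 is zero and its first index is at most $\sqrt v\,x$.

The index of arm 2 in epoch $s$ exceeds $\sqrt v\,x$ if either $A_{2,s}>x$ or $A_{2,s}>-\frac14\sqrt{s/v}$. Use the first condition for $s\le T^{2/3}$ and the second for $T^{2/3}<s\le T$. The total failure probability is at most
$$T^{-1/12}+T\phi\,e^{-T^{1/6}/32}=o(1).$$
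By independence, arm 1 is pulled only once with probability at least $\frac14T^{-1+\varepsilon}$. Hence $\mathcal R(T)\ge T^\varepsilon/32$.

*When $v>\sqrt T$.* Put $\tau=\lfloor T^{1/5}\rfloor$. The first $\tau$ decisions are a function of the samples $\theta^h_{j,s}$ with $s\le\tau$. Conditional on the rewards, the KL divergence between the law of these samples and their law on the all-zero instance is at most
$$K\phi\sum_{s\le\tau}\frac{s}{2v}\le\frac{K\phi\,\tau^2}{v}=o(1).$$
On the all-zero instance, ties have probability zero, so symmetry gives $\mathbb E[n_1(\tau)]=\tau/K\le\tau/2$. By Pinsker's inequality, $\mathbb E[n_1(\tau)]\le(1/2+o(1))\tau$ on the given instance. Hence $\mathcal R(T)\ge(1/8-o(1))\tau$. ∎

## E Proofs for Theorem 6

Up to round $T$, each epoch uses at most $\phi(T)$ samples, and each arm draws at most one sample per round. So Lemma 11 holds with $\phi=\phi(T)$. Since $v>1/4$, the bound for fresh indices in the proof of Lemma 12 also holds unchanged.

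If arm 1 has a stored index in round $t$, that index is at least the maximum of the first $\phi(t)$ samples of its epoch. Put $L_t=(1+\eta/2)\ln t$. By Lemma 10,
$$L_t\,a\big(\phi(t)/L_t\big)\to\frac{1+\eta/2}{4\gamma}<v.$$
Thus Lemma 3 applies with $\phi(t)$ and $L_t$ for all $t\ge t_0(\gamma,\eta)$. For $0<\delta\le1$, the expected number of rounds that are low at level $\mu_1-\delta$ while arm 1 has a stored index is at most
$$t_0+\sum_{t\ge t_0}\frac{L_t+3+8v}{\delta^2\,t^{1+\eta/2}}\le\frac{C_{\gamma,\eta}}{\delta^2}.$$
Hence $\mathbb E[B(\mu_1-\delta)]\le C_{\gamma,\eta}/\delta^2$ for every $T$ and every instance.

The bound (6) follows with $C_{\gamma,\eta}$ in place of $C_\eta$. Since $2v\ln\phi(T)\sim(1+\eta)\ln T/2$, it gives the problem-dependent claim. The upper-bound argument for TS-TD in Appendix C uses only (3), (5) and the bound on $B$, so it gives the worst-case claim for all $T\ge K$.

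Finally, arm $i$ draws at most $\phi(T)\,n_i(T)$ samples. Taking $\delta=\Delta_i/3$ in (6) gives $\mathbb E[n_i(T)]\le C_{\gamma,\eta}\ln T/\Delta_i^2$, which proves the bound on the number of samples. ∎
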